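# An inverse-square law for steepest descent in the identification of time-dependent parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-step steepest descent for the Tikhonov-regularized identification of a scalar, time-dependent parameter that enters a differential equation nonlinearly. We exhibit a nonempty open set of models, data, step lengths and $C^1$ initial guesses on which the iterates converge in $L^2$ to a stationary point that is not a local minimizer. On this set the objective error is asymptotic to a positive multiple of $k^{-2}$, so linear convergence is not generic. The cause is a fold of the Hamiltonian. More generally, we prove the order $k^{-2}$ for every bounded small-step run that converges pointwise to a control with one such fold. This requires that the fold be approached from its stable side, that a second-order condition hold, and that a feedback coefficient $\gamma$ exceed $-1$. If also $\gamma\le 1/50$, the constant is an explicit multiple of $j_\nu^2$, where $j_\nu$ is the first positive zero of the Bessel function of order $\nu$ and $\nu^2+\gamma j_\nu^2=1/4$.

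**Keywords:** steepest descent, parameter estimation, nonlinear optimal control, rate of convergence, Bessel zeros.

## 1. Introduction

A dynamical model is commonly fitted to measurements by minimizing a least-squares misfit plus a Tikhonov term. One forward solve and one adjoint solve give the gradient, and steepest descent has been used in this form since Kelley [5]. Riahi and Al Qattan [10, Theorem 2] state that it converges linearly whenever the gradient is Lipschitz, although the contraction factor in their argument depends on the stopping tolerance. Their objective and gradient are written for a parameter $u(t)$, while their experiments use constants.

For constant parameters, linear convergence can fail at a degenerate critical point, but it holds generically. A generic smooth objective is a Morse function. If its sublevel sets are compact, small-step descent converges linearly from every initial guess, and to a local minimizer from almost every one [6]. We ask whether this remains true when the parameter depends on time. Can an arbitrarily small change of the model, the data or the initial guess always restore linear convergence? If not, what is the rate?

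When $u$ enters the equation nonlinearly, the Tikhonov term provides neither compactness nor pointwise convexity. The general convergence theory then yields cluster points only as relaxed controls [14]. Local convergence theorems assume sufficient conditions for a minimum [3], and algebraic rates at singular minimizers follow from growth conditions [2]. For analytic systems that are linear in the control, Scagliotti [12] obtains convergence of a gradient flow from a Łojasiewicz–Simon inequality. The closest dynamical results concern spatially homogeneous nonlocal gradient flows [1], for which Park and Pego [8] construct special initial data with nonconvergent solutions. To our knowledge, no sublinear rate has been shown to survive all small perturbations of a regularized identification problem.

We find such a rate. At each time $t$, the iteration descends the Hamiltonian $u\mapsto H(t,z(t),u)$, where $z$ collects the state and the adjoint. A local minimum of this function may disappear in a fold at some time $t_*$. At distance $s$ beyond $t_*$, the iterate needs about $s^{-1/2}$ steps to cross the resulting bottleneck, as in the intermittency of Pomeau and Manneville [9]. After $k$ steps, an interval of length about $k^{-2}$ is still waiting. That interval perturbs $z$ by an amount of the same order, and so changes the bottleneck itself. Resolving this feedback leads to the equation $\nu^2+\gamma j_\nu^2=1/4$.

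Section 2 defines fold controls and the coefficient $\gamma$. Section 3 collects Lipschitz and relaxation estimates. Section 4 proves the rate under the hypotheses listed in the abstract (Theorem 1). Section 5 verifies all of them, including convergence, on an open set of problems (Theorem 2). Section 6 lists what remains open.

We write $\|\cdot\|_q$ for the $L^q$ norm in time. The letters $c,C$ denote positive constants independent of the iteration index, and $A\asymp B$ means $cB\le A\le CB$.

## 2. General settings

Let $I=[0,T]$, $\alpha>0$, $y^d\in C(I;\mathbb R^n)$, and let $F$ be of class $C^4$. A *control* is a bounded measurable function $u:I\to\mathbb R$. Its state, adjoint and objective are given by
$$\dot y=F(t,y,u),\quad y(0)=y^0,\qquad -\dot p=F_y^*p+y-y^d,\quad p(T)=0,\tag{1}$$
$$J(u)=\frac\alpha2\|u\|_2^2+\frac12\|y-y^d\|_2^2 .$$
Put $z=(y,p)$ and write the equations in (1) as $\dot z=V(t,z,u)$. For a step length $\rho>0$ set
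$$H(t,z,u)=\frac\alpha2u^2+p\cdot F(t,y,u),\qquad G=-\rho H_u .$$
The $L^2$ gradient of $J$ is $H_u$.

**Algorithm 1 (steepest descent).** Choose $u_0\in C^1(I)$. For $k\ge0$, solve (1) with $u=u_k$ to obtain $z_k$, and set
$$u_{k+1}(t)=u_k(t)+G(t,z_k(t),u_k(t)).\tag{2}$$

We call this sequence a *run* if a fixed neighbourhood of all the values $(z_k(t),u_k(t))$ lies in a compact convex set $\mathcal B$, and $\rho H_{uu}<1$ on $I\times\mathcal B$. The map $u\mapsto u+G$ is then increasing. All iterates belong to $C^1(I)$.

**Definition.** Let $\bar u$ be a control with state and adjoint $\bar z$, such that $G(t,\bar z(t),\bar u(t))=0$ on $I$. It is a *fold control* if there are $t_*\in(0,T)$, $\sigma=\pm1$ and $u^-<u^+$ for which the following hold, with $s=\sigma(t-t_*)$.

- **(F1)** $\bar u$ is continuous on $\{s\le0\}$ and on $\{s>0\}$, $\bar u(t_*)=u^-$, and $\bar u\to u^+$ as $s\downarrow0$.
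- **(F2)** The function $\lambda(t)=-G_u(t,\bar z(t),\bar u(t))$ is positive for $s\ne0$, vanishes at $t_*$, and has a positive limit as $s\downarrow0$. Moreover $G(t_*,\bar z(t_*),u)>0$ for $u^-<u<u^+$.
- **(F3)** At $(t_*,\bar z(t_*),u^-)$, the numbers $a=\sigma(G_t+G_zV)$ and $b=\frac12G_{uu}$ are positive.

Downward jumps reduce to this case by $u\mapsto-u$. We use $s$ and $t$ interchangeably, and put
$$x^+=u^+-u^-,\qquad V^\pm=V(t_*,\bar z(t_*),u^\pm),\qquad \Delta=H(t_*,\bar z(t_*),u^-)-H(t_*,\bar z(t_*),u^+).$$
By (F2), $\Delta>0$. Taylor expansion of $G=0$, together with $\lambda>0$, gives
$$\bar x:=\bar u-u^-\sim-\sqrt{a|s|/b},\qquad \lambda\sim2\sqrt{ab|s|}\qquad(s\uparrow0).\tag{3}$$
Thus $1/\lambda$ is integrable, and $X=L^2(I,\lambda\,dt)$ embeds in $L^1$.

For a source $\mu$, let $\zeta[\mu]$ solve $\dot\zeta=V_z\zeta+\mu$ with $\zeta_y(0)=0$ and $\zeta_p(T)=0$. Coefficients are evaluated along $(\bar z,\bar u)$. The system is triangular, so it has a bounded Green kernel that is uniformly continuous on each side of the diagonal. Define
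$$Kv=-G_z\,\zeta[V_uv],\qquad L=\lambda+K,\qquad \zeta^\circ=\zeta[(V^--V^+)\delta_{t_*}],\qquad f=G_z\zeta^\circ .$$
At $t_*$ we give $\zeta^\circ$ its limit from $s<0$. The operator $K$ is bounded from $L^1$ to $L^\infty$. The operator $L$ is $\rho$ times the Hessian of $J$, and is therefore symmetric.

We call the fold control *regular* if
$$c\|v\|_X^2\le\langle Lv,v\rangle\le\|v\|_2^2\qquad(v\in L^2).\tag{4}$$
The first inequality is a second-order condition, and the second restricts the step length. By density and Lax–Milgram, $Lv=\psi$ then has a unique solution in $X$ for each $\psi\in L^\infty$. Since $\lambda v=\psi-Kv$,
$$|L^{-1}\psi|\le C\|\psi\|_\infty/\lambda .\tag{5}$$
Finally, put
$$v^*=L^{-1}f,\qquad \gamma=\frac1a\,(f-Kv^*)(t_*).\tag{6}$$
To first order, displacing the jump to $s=m$ and letting the rest of the control relax moves the fold to $s=-\gamma m$. The number $\gamma$ does not depend on $\rho$.

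## 3. Lipschitz and relaxation estimates

The first statement is the classical increment formula of optimal control [11].

**Proposition 1.** Let $u$ and its state and adjoint $z$ take values in a fixed bounded set, and put $e=\|u-\bar u\|_1$. Then $\|z-\bar z\|_\infty\le Ce$, and
$$z-\bar z=\zeta\big[V(\cdot,\bar z,u)-V(\cdot,\bar z,\bar u)\big]+O(e^2)\quad\text{uniformly},\tag{7}$$
$$J(u)-J(\bar u)=\int_I\big[H(t,\bar z,u)-H(t,\bar z,\bar u)\big]\,dt+O(e^2).\tag{8}$$

*Proof.* Gronwall's inequality, applied to $y$ and then to $p$, gives the first bound. The remainder $V(t,z,u)-V(t,\bar z,u)-V_z(t,\bar z,\bar u)(z-\bar z)$ is $O(e^2+e|u-\bar u|)$. Its $L^1$ norm is $O(e^2)$, which gives (7). The misfit changes by $\int(\bar y-y^d)\cdot(y-\bar y)\,dt+O(e^2)$. Insert (7) and integrate by parts against $\bar p$ to obtain (8). ∎

**Corollary 1.** A fold control is not a local minimizer of $J$, even in $L^\infty$.

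*Proof.* Fix a small $r>0$ and replace $\bar u$ by $u^-+r$ on $-\ell\le s\le0$. This change has supremum norm $r+O(\sqrt\ell)$. By (8) and (F2), it changes $J$ by $-c_r\ell+o(\ell)$ with $c_r>0$. ∎

Since $\lambda$ vanishes at the fold, $L$ has no spectral gap. The next lemma takes its place.

**Lemma 1.** Under (4), there are $\epsilon_N\to0$ such that $\|(1-L)^Nv\|_1\le\epsilon_N\|v\|_X$ for all $v\in X$.

*Proof.* Let $v_i=(1-L)^iv$ and $g_i=Lv_i\in L^2$. Then $g_{i+1}=(1-L)g_i$, so $\|g_i\|_2$ is nonincreasing. Also $\langle Lv_{i+1},v_{i+1}\rangle\le\langle Lv_i,v_i\rangle-\|g_i\|_2^2$. Hence $\|v_N\|_X\le C\|v\|_X$ and $\|g_N\|_2\le CN^{-1/2}\|v\|_X$.

Take $w=L^{-1}(\operatorname{sign}v_N)$ and split it at $|s|=r$. By (5),
$$\|v_N\|_1=\langle Lv_N,w\rangle\le C\|v\|_X\Big(\int_{|s|<r}\frac{dt}\lambda\Big)^{1/2}+C_rN^{-1/2}\|v\|_X .$$
Let $N\to\infty$ and then $r\to0$. ∎

**Lemma 2.** Let $0<c\le1$.

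(a) Let $0<\ell\le1$ and $\mu\ge0$. If $d_i\ge0$ and $d_{i+1}\le d_i-c(\ell+d_i)d_i+\mu$ for $0\le i<N$, then $\ell d_N\le 3\mu/c+4/(cN)^2$.

(b) Let $0<\mu\le A$. If $|x_i|\le A$ and $x_{i+1}\ge x_i+c(\mu+x_i^2)$ for $0\le i<N$, then $N\le C(c,A)\,\mu^{-1/2}$. In particular, if $x_0\ge\beta>0$ and only $x_{i+1}\ge x_i+cx_i^2$ is assumed, then $N\le C/\beta$.

*Proof.* (a) Put $W_i=\ell d_i$. If $W_i\le2\mu/c$, then $W_{i+1}\le3\mu/c$. Otherwise $W_{i+1}\le W_i(1-c\sqrt{W_i})$, because $\ell+d_i\ge2\sqrt{W_i}$. So the bound $W_i\le3\mu/c$ persists once it is reached. Until then, $W_i^{-1/2}$ grows by at least $c/2$ per step.

(b) The sequence spends at most $1+2/(c\sqrt\mu)$ steps in $|x|\le\sqrt\mu$. It spends at most $1+2^{-l}/(c\sqrt\mu)$ steps in each interval $\pm[2^l\sqrt\mu,2^{l+1}\sqrt\mu]$. Sum over those intervals that meet $[-A,A]$. For the last assertion take $\mu=\beta^2$ and halve $c$. ∎

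## 4. Convergence analysis

Throughout this section, a run converges at every point of $I$ to a fold control $\bar u$. We write
$$x_k(s)=u_k(t)-u^-,\qquad e_k=\|u_k-\bar u\|_1 .$$
Then $e_k\to0$, and $z_k\to\bar z$ uniformly.

### 4.1. Rate of convergence at a fold

Linear convergence is excluded without further assumptions.

**Proposition 2.** We have $\limsup k^2e_k>0$.

*Proof.* Suppose $e_k=o(k^{-2})$. At $s=0$ we then have $x_{k+1}-x_k=(b+o(1))x_k^2+o(k^{-2})$. If $x_k(0)\ge r/k$ for a fixed $r>0$ and some large $k$, the sequence increases from then on, contradicting $x_k(0)\to0$. Consequently $G_u(t_*,z_i(t_*),u_i(t_*))\le1/(4i)$ from some index $k_1$ on.

Let $s>0$ and $d_i=x_i(s)-x_i(0)$. The map $u\mapsto u+G$ is increasing and the $z_i$ are uniformly Lipschitz. So for small $B\ge0$ and $i\ge k_1$,
$$d_i\le B\quad\Longrightarrow\quad d_{i+1}\le B+C_0s+\frac B{4i}+C_0B^2 .$$
Choose $C_1\ge4C_0$ with $d_{k_1}\le C_1k_1s$ for all $s>0$. By induction, $d_k\le C_1ks$ whenever $2C_0C_1k^2s\le1$. Hence $x_k\le o(1)$ on an interval $0<s\le ck^{-2}$, on which $\bar x=x^++o(1)$. This gives $e_k\ge ck^{-2}$, a contradiction. ∎

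For $\nu>-1$, let $\mathcal J_\nu$ be the Bessel function of the first kind and $j_\nu$ its first positive zero. We use three known facts.

- The zero $j_\nu$ is continuous and increasing in $\nu$, with $j_{-1/2}=\pi/2$ and $j_{1/2}=\pi$ [13].
- The quotient $R_\nu=\mathcal J_{\nu+1}/\mathcal J_\nu$ solves $R'=1+R^2-(2\nu+1)R/r$, and increases from $0$ to $\infty$ on $(0,j_\nu)$ [13].
- The zero $j_\nu$ is concave on $(-1,\infty)$ [4], and $j_\nu/\nu$ is decreasing on $(0,\infty)$ [7].

**Theorem 1.** Let a run converge pointwise to a regular fold control with $\gamma>-1$. Assume that the fold is approached from its stable side, meaning that
$$H_{uu}(t_*,z_k(t_*),u_k(t_*))\ge0\quad\text{for all large }k.\tag{9}$$
Then the following hold.

(i) As $k\to\infty$, $J(u_k)-J(\bar u)\asymp k^{-2}$ and $\|u_k-\bar u\|_2\asymp k^{-1}$.

(ii) Necessarily $\gamma\le\gamma_c:=\max_{|\nu|\le1/2}\,(\frac14-\nu^2)/j_\nu^2$. In particular $\gamma<\pi^{-2}$.

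(iii) If $\gamma\le1/50$, there is a root $\nu\ge-\frac12$ of
$$\nu^2+\gamma j_\nu^2=\tfrac14\tag{10}$$
such that
$$k^2\big(J(u_k)-J(\bar u)\big)\to\frac{\Delta\,j_\nu^2}{ab},\qquad k\|u_k-\bar u\|_2\to\frac{x^+j_\nu}{\sqrt{ab}},\qquad k\big(u^--u_k(t_*)\big)\to\frac{\nu+\frac12}b .$$
For $\gamma<0$ this root is unique.

The hypotheses of Theorem 1 are in force for the rest of the section.

### 4.2. The front and its feedback

We measure errors against
$$\omega_k=k^{-2}\max\big\{1,\ \max_{i\le k}i^2e_i\big\}.$$
Clearly $\max\{e_k,k^{-2}\}\le\omega_k\to0$, and $\omega_i\le(k/i)^2\omega_k$ for $1\le i\le k$. Since $e_{k+1}\le Ce_k$, we also have $\omega_{k+1}\asymp\omega_k$.

Fix $0<\eta\le1/20$ with $1-\eta+\gamma>0$. Choose $\theta\le\min\{x^+/4,1/(5b)\}$ small, and then $s_0$ small and $k_0$ large. By (F1)–(F3), we can arrange the following for $|s|\le s_0$, where $G$ is evaluated at $(t,z,u^-+x)$ and $z$ is either $\bar z(t)$ or $z_k(t)$ with $k\ge k_0$.

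- **(B1)** For $|x|,|x'|\le\theta$ we have $|G|\le\theta/4$, $|\frac12G_{uu}-b|\le\eta b$, and $|\sigma(G_t+G_zV(t,z,u^-+x'))-a|\le\eta a$.
- **(B2)** $G>0$ at $x=-\theta$, $G\ge c$ on $[\theta,x^+-\theta]$, and $G<0$ at $x^++\theta$. Also $G_u\le-c$ on $[x^+-\theta,x^++\theta]$.
- **(B3)** $\bar x\in[-\theta,0]$ for $s\le0$, $|\bar x-x^+|\le\theta$ for $s>0$, and $|x_k(0)|<\theta/2$.

Constants below may depend on these choices.

**Lemma 3.** After increasing $k_0$ and decreasing $s_0$, there are numbers $m_k\downarrow0$ such that, for $k\ge k_0$,
$$\{s\in[-s_0,s_0]:x_k(s)\le\theta\}=[-s_0,m_k].$$
On this interval $x_k\ge-\theta$ and $w_k:=\partial_sx_k>0$. Moreover $m_k\le Ce_k$, and $x_k\le Ce_k$ on $[-s_0,0]$.

*Proof.* Differentiating (2) gives
$$w_{k+1}=(1+G_u)w_k+\sigma(G_t+G_zV),\tag{11}$$
with coefficients evaluated at $(t,z_k(t),u_k(t))$. At $s=0$, (9) gives $0<1+G_u\le1$. Thus $w_{k+1}(0)\ge\min\{w_k(0),0\}+a/2$, and $w_k(0)$ is eventually positive. We may therefore assume that $w_{k_0}>0$ and $|x_{k_0}|<\theta$ on $[-s_0,s_0]$.

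By (B2) and monotonicity of $x\mapsto x+G$, the intervals
$$[-\theta,x^++\theta],\qquad(\theta,x^++\theta],\qquad[x^+-\theta,x^++\theta]$$
are forward invariant. An orbit in the second reaches the third within $C$ steps.

If $x_k(s)\le\theta$, then $|x_i(s)|\le\theta$ for $k_0\le i\le k$, so (11) gives $w_k(s)>0$. Hence the set in question is an initial interval, and it shrinks as $k$ grows. By pointwise convergence it contains $[-s_0,0]$, and $m_k\to0$.

On $(0,m_k]$ we have $|u_k-\bar u|\ge x^+/2$, so $m_k\le Ce_k$. Finally, $G_u(t_*,z_k(t_*),u^-)=O(e_k)$. Together with (9) and (B1), this gives $x_k(0)\le Ce_k$. ∎

We call $m_k$ the position of the *front*.

**Lemma 4.** There is $R\ge1$ such that, for large $k$, we have $m_k<R\omega_k$ and
$$\lambda\,|u_k-\bar u|\le C\omega_k\qquad\text{for }s\notin(-\omega_k,R\omega_k).\tag{12}$$
Moreover $x_k\ge-C\sqrt{\omega_k}$ on $[-\omega_k,m_k]$.

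*Proof.* Fix $t$ and put $v_i=u_i(t)-\bar u(t)$. For $3k/4\le i\le k$,
$$v_{i+1}=(1-\kappa_i)v_i+O(\omega_k),$$
where $\kappa_i<1$ is the mean of $-G_u(t,\bar z(t),\cdot)$ between $\bar u(t)$ and $u_i(t)$. By Lemma 2(a), it suffices to show that $\kappa_i\ge c(\lambda+|v_i|)$.

If $-s_0\le s\le-\omega_k$, then $x_i\le C|s|$ by Lemma 3. Since $G_u(t,\bar z(t),u^-)=O(|s|)$, (B1) gives
$$\kappa_i\ge\tfrac b2\big(|\bar x|+|x_i|\big)-C|s| .$$
By (3) this is enough, after decreasing $s_0$.

If $m_{\lceil k/2\rceil}<s\le s_0$, then $|x_i-x^+|\le\theta$, so $\kappa_i\ge c$. Since $m_{\lceil k/2\rceil}\le C\omega_k$, this case determines $R$.

On the compact set $|s|\ge s_0$ we have $-G_u\ge c$ in a thin tube around $\bar u$, and this tube is forward invariant for large indices. Each $t$ enters its interior at some such index. By continuity, a neighbourhood of $t$ enters at the same index. Compactness gives $\kappa_i\ge c$ uniformly for large $i$.

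The last assertion follows from (12) at $s=-\omega_k$, (3), and $w_k>0$. ∎

**Lemma 5.** Let $\chi_k=u^-$ for $s\le m_k$ and $\chi_k=u^+$ for $s>m_k$. For all fixed $N$ and $R'$,
$$m_{k-N}-m_k=o(\omega_k),\qquad \int_{|s|\le R'\omega_k}|u_k-\chi_k|\,ds=o(\omega_k).$$

*Proof.* Fix $0<r\le\theta/2$. We first show that $E_k(r)=\{s\in[-s_0,m_k]:x_k(s)\ge r\}$ has length $O(\omega_k^{5/4})$.

Let $s\in E_k(r)$ with $k$ large, so that $0<s\le C\omega_k$. For $k/2\le i\le k$, both $G$ and $G_u$ are $O(\omega_k)$ at $(t,z_i(t),u^-)$. Put $\beta=B\sqrt{\omega_k}$ with $B$ a large constant. By (B1),
$$0.9\,bx^2\le G\le1.1\,bx^2,\qquad G_u\ge1.8\,bx\qquad(\beta\le x\le\theta).$$
Once $x_i\ge\beta$, the orbit increases. By Lemma 2(b), at most $C/\beta\le k/4$ indices in $[k/2,k]$ have $x_i\ge\beta$. So the orbit crosses $\beta$ within this window, and then spends at least $c/\beta$ steps in $[\beta,2\beta]$.

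By (11), each of these steps adds at least $a/2$ to $w_i$. Thus $w_i\ge c/\beta$ at an index with $\beta\le x_i\le2\beta$. From then on $w_i/x_i^{3/2}$ is nondecreasing, because $(1+1.1\,bx)^{3/2}\le1+1.8\,bx$ for $0\le bx\le1/5$. Hence $w_k\ge cr^{3/2}\omega_k^{-5/4}$ on the interval $E_k(r)$, which proves the length bound.

By (B1), $(m_{k+1},m_k]\subset E_k(\theta/2)$. This proves the first assertion. For the second, discard $E_k(r)\cup(m_k,m_{k-N}]$, which has length $o(\omega_k)$. At the remaining points with $s\le m_k$, Lemma 4 and (3) give $|x_k|\le r$. At those with $s>m_{k-N}$, (B2) gives $|x_k-x^+|\le C(1-c)^N+O(\omega_k)$. Let $k\to\infty$, and then $r\to0$ and $N\to\infty$. ∎

The front now determines everything else to leading order.

**Proposition 3.** Put $D=x^++\|v^*\|_1$. Up to errors $o(\omega_k)$,
$$e_k=Dm_k,\qquad J(u_k)-J(\bar u)=\Delta\, m_k,\qquad \|u_k-\bar u\|_2^2=(x^+)^2m_k,\tag{13}$$
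$$G(t_*,z_k(t_*),u^-)=a\gamma\, m_k .\tag{14}$$

*Proof.* Fix $N$ and let $\Lambda=\{|s|\le4R\omega_k\}$. For $k-N\le i\le k$ put $v_i=(u_i-\bar u)\mathbf 1_{I\setminus\Lambda}$. By (12), $\|v_i\|_X\le C\omega_k$ for large $k$, with $C$ independent of $N$. Also $\|v_i\|_\infty\le C\sqrt{\omega_k}$, so $\|v_i\|_2^2=o(\omega_k)$.

Lemma 5 gives, in $L^1$,
$$V(\cdot,\bar z,u_i)-V(\cdot,\bar z,\bar u)=V_uv_i+(V^--V^+)\mathbf 1_{\{0<s\le m_k\}}+o(\omega_k).$$
By (7) and the one-sided continuity of the Green kernel,
$$z_i-\bar z=\zeta[V_uv_i]+m_k\zeta^\circ+o(\omega_k)\qquad\text{uniformly for }s\notin(0,m_k].\tag{15}$$
Expanding (2) outside $\Lambda$, we obtain
$$v_{i+1}=(1-L)v_i+m_kf+o(\omega_k)\qquad\text{in }L^1(I).$$
The set $\Lambda$ contributes only $O(\omega_k^2)$ to this error, since $Kv_i$ and $m_kf$ are pointwise $O(\omega_k)$.

The operator $1-L$ is bounded on $L^1$, and $Lv^*=f$. Therefore
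$$v_k-m_kv^*=(1-L)^N(v_{k-N}-m_kv^*)+o(\omega_k).$$
Lemma 1 yields $\limsup\|v_k-m_kv^*\|_1/\omega_k\le C\epsilon_N$. As $N$ is arbitrary, $v_k=m_kv^*+o(\omega_k)$ in $L^1$.

Now (14) follows from (15) and (6). Lemma 5 gives the contribution of $\Lambda$ to each quantity in (13). For the objective we use (8), whose integrand outside $\Lambda$ is $O(v_k^2)$. ∎

### 4.3. Proof of Theorem 1

*Step 1: $\omega_k\asymp k^{-2}$.* Otherwise $k^2\omega_k\to\infty$, and $e_k=\omega_k$ for infinitely many $k$. Choose $q\in(\frac12,1)$ with $1-\eta+q^{-2}\min\{\gamma,0\}>0$. For such $k$ and $qk\le i\le k$, (13) gives
$$Dm_k=(1+o(1))\omega_k,\qquad m_k\le m_i\le(q^{-2}+o(1))m_k .$$
Take $s=m_k$. Since $|x_i|\le\theta$ on $[0,s]$, integrating the last bound in (B1) and using (14) gives
$$G(t,z_i(t),u^-)\ge a\gamma m_i+(1-\eta)am_k-o(\omega_k)\ge c\omega_k .$$
Also $G_u(t,z_i(t),u^-)=O(\omega_k)$. Hence $x_{i+1}(s)\ge x_i(s)+c(\omega_k+x_i(s)^2)$ throughout the window. Lemma 2(b) gives $k\le C\omega_k^{-1/2}$, a contradiction.

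*Step 2: the orbit at the fold.* Define
$$M_k=abk^2m_k,\qquad \nu_k=-\tfrac12-bk\,x_k(0).$$
Both sequences are bounded, by Step 1 and Lemmas 3 and 4. Denote their lower and upper limits by $\underline M,\overline M$ and $\underline\nu,\overline\nu$. Lemma 3 gives $\underline\nu\ge-\frac12$. By (13), $\underline M$ and $\overline M$ do not depend on $\eta$ or $\theta$.

By (14), $x_{k+1}(0)-x_k(0)=a\gamma m_k+bx_k(0)^2+o(k^{-2})$. Equivalently,
$$\nu_{k+1}-\nu_k=\frac1k\Big(\frac14-\nu_k^2-\gamma M_k+o(1)\Big).$$
The increments tend to zero, so every point of $[\underline\nu,\overline\nu]$ is a cluster point. We claim that
$$\tfrac14-\nu^2\in\gamma\,[\underline M,\overline M]\qquad\text{for all }\nu\in[\underline\nu,\overline\nu].\tag{16}$$
If this failed at $\nu$, the increments near $\nu$ would eventually have one sign and size at least $c/k$. The sequence would leave a neighbourhood of $\nu$ and could not return to a smaller one, which is impossible.

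*Step 3: passage through the bottleneck.* We prove that
$$j_{\underline\nu}^2\le\underline M\le\overline M\le j_{\overline\nu}^2 .\tag{17}$$
For small $s>0$, let $N(s)$ be the first index with $m_i<s$. For $k_0\le i<N(s)$, the difference $d_i=x_i(s)-x_i(0)$ is positive. By (B1), it satisfies
$$d_{i+1}=d_i+a_is-\kappa_id_i+b_id_i^2,\qquad |a_i-a|\le\eta a,\quad|b_i-b|\le\eta b .$$
Here $\kappa_i=-G_u(t_*,z_i(t_*),u_i(t_*))\ge0$, and $i\kappa_i=2\nu_i+1+o(1)$.

Put $h=\sqrt{abs}$, $r_i=ih$ and $Y_i=bd_i/h$. Then $Y_{k_0}=O(h)$ and
$$\frac{Y_{i+1}-Y_i}h=\frac{a_i}a+\frac{b_i}bY_i^2-\frac{i\kappa_i}{r_i}Y_i .\tag{18}$$
Fix a large $B$, and let $r^B(s)$ be the first $r_i$ with $Y_i\ge B$. For small $s$, (B3) shows that $x_i(s)$ cannot exceed $\theta$ before that time. Dropping the last term of (18) gives $0\le Y_i\le3r_i+O(h)$ for $r_i\le\frac14$.

Fix a small $r_0>0$. From $r_0$ until $r^B(s)$, the linear interpolants of $Y_i$ are uniformly Lipschitz. Each of their limits as $s\to0$ satisfies $0\le Y(r_0)\le3r_0$ and
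$$(1-\eta)(1+Y^2)-\frac{2\overline\nu+1}rY\ \le\ Y'\ \le\ (1+\eta)(1+Y^2)-\frac{2\underline\nu+1}rY .$$
So $Y$ lies between the solutions of the two corresponding equations with values $0$ and $3r_0$ at $r_0$.

As $r_0\to0$, these solutions converge to $R_{\overline\nu}((1-\eta)r)$ and $R_{\underline\nu}((1+\eta)r)$, locally uniformly before the poles. Indeed, the initial differences are $O(r_0)$, and the singular term has the favourable sign in Gronwall's inequality. It follows that
$$\frac{R_{\underline\nu}^{-1}(B)}{1+\eta}\le\liminf_{s\to0}r^B(s)\le\limsup_{s\to0}r^B(s)\le\frac{R_{\overline\nu}^{-1}(B)}{1-\eta}.$$

At $r^B(s)$ we have $d_i\ge Bh/b$, and from then on $\kappa_i\le Ch$. For large $B$ this gives $d_{i+1}\ge d_i+\frac b2d_i^2$ until the index $N(s)$. By Lemma 2(b), $0\le hN(s)-r^B(s)\le C/B$. Letting $B\to\infty$, all cluster values of $\sqrt{abs}\,N(s)$ lie between $j_{\underline\nu}/(1+\eta)$ and $j_{\overline\nu}/(1-\eta)$. Since $N(s)\le k$ exactly when $m_k<s$, letting $\eta\to0$ proves (17).

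*Step 4: conclusion.* By (17), $\underline M\ge\pi^2/4$. With (13) and Step 1, this proves (i).

If $\gamma\ge0$, then (16) gives $[\underline\nu,\overline\nu]\subset[-\frac12,\frac12]$. With (17) it also gives $\gamma j_{\underline\nu}^2\le\frac14-\underline\nu^2$. This proves (ii).

For (iii), by (13), (16) and (17), it remains to show that $\underline\nu=\overline\nu$.

If $\gamma<0$, then (16) and $\underline\nu\ge-\frac12$ force $\underline\nu>\frac12$. The function
$$\Psi(\nu)=\frac{\nu^2-\frac14}{j_\nu^2}=\Big(1-\frac1{4\nu^2}\Big)\Big(\frac\nu{j_\nu}\Big)^2$$
is strictly increasing for $\nu>\frac12$. By (16) and (17), $\Psi(\overline\nu)\le|\gamma|\le\Psi(\underline\nu)$. So the two limits agree, and the root of (10) is unique.

If $0\le\gamma\le1/50$, then $\nu^2\ge\frac14-\pi^2/50>0.22^2$ on $[\underline\nu,\overline\nu]$. Since $j_\nu$ is positive and concave on $(-1,\infty)$, its slope for $\nu\ge-\frac12$ is at most $2j_{-1/2}=\pi$. Therefore
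$$0.44\,(\overline\nu-\underline\nu)\le|\overline\nu^2-\underline\nu^2|\le\gamma\big(j_{\overline\nu}^2-j_{\underline\nu}^2\big)\le\frac{2\pi^2}{50}(\overline\nu-\underline\nu).$$
As $2\pi^2/50<0.4$, the two limits agree again. ∎

## 5. Illustration: a saturating input

Consider the problem
$$\dot y=\varepsilon\arctan(u-2),\quad y^0=0,\quad I=[0,3],\quad y^d=1/\varepsilon,\quad\alpha=1,\quad\rho=\tfrac16,\quad u_0=0 .\tag{19}$$
Put $\varphi(u)=\arctan(u-2)$, so that $|\varphi''|<0.65$. For small $\varepsilon$, the gradient of $J$ is globally Lipschitz on $L^2$ with constant $\xi=3$. Thus $\rho=1/(2\xi)$ is the step prescribed in [10, Algorithm 1].

We perturb $F$ in $C^4(I\times[-1,1]\times[-2,4])$, $y^d$ in $C(I)$, $u_0$ in $C^1(I)$, and the numbers $y^0,\alpha,\rho$.

**Theorem 2.** For each sufficiently small $\varepsilon>0$, problem (19) has a neighbourhood in which Algorithm 1 generates a run satisfying all the hypotheses of Theorem 1, with $|\gamma|\le1/50$ and $\nu>0$. Throughout this neighbourhood, $u_k$ converges in $L^2$ to a stationary point $\bar u$ that is not a local minimizer, and $k^2(J(u_k)-J(\bar u))$ has a finite positive limit.

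*Proof.* For a control $u$ with values in $[-1,3]$, write $G^u(t,\cdot)=G(t,z(t),\cdot)$. In (19) we have $\varepsilon p=-(3-t)+O(\varepsilon^2)$ in the Lipschitz norm. So $G^u$ is close to
$$G^0(t,v)=\tfrac16\big((3-t)\varphi'(v)-v\big)=\tfrac16\varphi'(v)\big(1-t+(v-1)^2(2-v)\big).$$
Given $\tau>0$, choose $\varepsilon$ and then the neighbourhood so that $\|u_0\|_\infty\le\tau$ and, for all such controls and $v\in[-1,3]$:

- **(C1)** $\partial_v^l(G^u-G^0)$ is bounded by $\tau$ and is $\tau$-Lipschitz in $t$, for $l=0,1,2$.
- **(C2)** $|G^u-G^{u'}|\le\tau\|u-u'\|_1$.
- **(C3)** At a fold control, $\|K\|_{L^1\to L^\infty}\le\tau$ and $\|f\|_\infty\le\tau$.

This is possible because these bounds are $O(\varepsilon^2)$ for (19), where $G_y=0$ and both $G_p$ and $V_u$ are $O(\varepsilon)$. By Gronwall's inequality they persist under small perturbations. We also have $\rho|H_{uu}|<0.6$ on a box containing a neighbourhood of all relevant values. Since $G^0(t,-1)>0>G^0(t,3)$, the interval $[-1,3]$ is invariant, and the algorithm generates a run.

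*Step 1: a forced recursion.* In this step all constants are absolute. Let $\hat G$ satisfy (C1) with a small $\tau_0$ in place of $\tau$, and consider
$$v_{i+1}=v_i+\hat G(t,v_i)+\mu_i(t),\qquad|v_0|\le\tau_0,\qquad|\mu_i|\le\tau_0(i+1)^{-2}.\tag{20}$$
Let $\hat u(t)$ be the smallest zero of $\hat G(t,\cdot)$ in $[-1,3]$. We claim that $v_k\to\hat u$ pointwise and that
$$\|v_k-\hat u\|_1\le C_0(k+1)^{-2}.\tag{21}$$

For $t$ near $1$, $\hat G(t,\cdot)$ is uniformly convex on $[-1,\frac54]$, with its minimum near $1$. Also $-\partial_t\hat G\asymp1$ almost everywhere. So there is a unique $(\hat t,\hat v)$ near $(1,1)$ at which $\hat G=\hat G_v=0$. Put $s=\hat t-t$ and $x=v-\hat v$. Then $\hat G(\hat t,v)\asymp x^2$ on $[-1,\frac32]$.

Let $s\le0$. For a small $c_1>0$ and sufficiently small $\tau_0$, the sequence $-c_1/(i+1)$ is an upper barrier for $x_i$, because
$$\frac{c_1}{(i+1)(i+2)}\ge\frac{Cc_1^2+\tau_0}{(i+1)^2}.$$
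Thus
$$v_i(t)\le\hat v-\frac{c_1}{i+1}\qquad(s\le0).\tag{22}$$
On $[-1,\frac54]$, $\hat G_v$ decreases in $t$, because $\varphi''\ge c$ there. Hence $-\hat G_v\ge c|x|$ for $s\le0$ and $x\le0$. Also $\hat v-\hat u\asymp\sqrt{|s|}$. So $d_i=|v_i-\hat u|$ obeys
$$d_{i+1}\le d_i-c\big(\sqrt{|s|}+d_i\big)d_i+|\mu_i| .$$
For $s<0$, Lemma 2(a) on the window $[k/2,k]$ gives $d_k\le Ck^{-2}|s|^{-1/2}$, which is integrable in $s$. At $s=0$ the inequality gives $d_k\to0$, since $\sum|\mu_i|<\infty$.

Now let $s\ge Rk^{-2}$ with $R$ large. For $i\ge k/4$ we have $\hat G+\mu_i\ge c(s+x^2)$ on $[-1,\frac32]$. By Lemma 2(b), $v_i$ enters the invariant interval $[\frac32,3]$ by index $k/2$. In that interval $\hat u$ is the only zero of $\hat G$ and is uniformly simple. So $\hat G=-\kappa\,(v-\hat u)$ with $c\le\kappa<1$, and $|v_k-\hat u|\le Ck^{-2}$.

The remaining values of $s$ have measure at most $Rk^{-2}$. This proves the claim.

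*Step 2: closing the loop.* Take $\tau\le\min\{\tau_0,\tau_0/(2C_0)\}$. We show by induction on $k$ that
$$\|u_i-u_k\|_1\le2C_0(i+1)^{-2}\qquad(i\le k).\tag{23}$$
Assume this for $k$. Put $\hat G=G^{u_k}$ and $v_0=u_0$. Let $\mu_i=(G^{u_i}-G^{u_k})(t,u_i)$ for $i\le k$, and $\mu_i=0$ afterwards. By (C2), (20) holds, and $v_i=u_i$ for $i\le k+1$. So (21) gives (23) for $k+1$.

Thus $u_k$ has an $L^1$ limit $\bar u$. Applying Step 1 with $\hat G=G^{\bar u}$ shows that $u_k\to\hat u$ at every point, so we may take $\bar u=\hat u$.

*Step 3: the hypotheses of Theorem 1.* The description of $\hat G$ gives (F1)–(F3) with $\sigma=-1$. As $\tau\to0$, the quantities $(t_*,u^-,u^+,a,b)$ tend to $(1,1,2,\frac1{12},\frac1{12})$. It also gives $\int1/\lambda\le C$ and $\lambda\le0.6$.

By (C3), $|\langle Kv,v\rangle|\le C\tau\|v\|_X^2$. For small $\tau$ this yields (4), and then $|\gamma|\le C\tau$. By (22) and (23),
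$$-G_u(t_*,z_k(t_*),u_k(t_*))\ge c/k-O(k^{-2}),$$
which gives (9).

Finally, (22) gives $\nu\ge-\frac12+bc_1$. A nonpositive root of (10) equals $-\frac12+O(\tau)$, so $\nu>0$ for small $\tau$. Corollary 1 shows that $\bar u$ is not a local minimizer. ∎

For (19) itself, $\nu\to\frac12$ and $\Delta\to(\pi-3)/2$ as $\varepsilon\to0$. Hence
$$\lim_{\varepsilon\to0}\ \lim_{k\to\infty}k^2\big(J(u_k)-J(\bar u)\big)=72\pi^2(\pi-3).$$

## 6. Summary and conclusion

For a time-dependent parameter, steepest descent can converge sublinearly, and to a point that is not a local minimizer, on an open set of regularized problems and initial guesses. Under the hypotheses of Theorem 1 the objective error has order $k^{-2}$, whatever the model. For $-1<\gamma\le1/50$ its constant is determined by a root of (10).

Several questions remain. For $1/50<\gamma\le\gamma_c$, the proof confines the cluster values of $k^2(J(u_k)-J(\bar u))$ to $\frac{\Delta}{ab}[\pi^2/4,\pi^2]$, but does not show that a limit exists. Theorem 2 realizes only small values of $|\gamma|$, so we do not know whether the bound $\gamma_c$ is attained. We have not treated vector-valued parameters, limits with several jumps, or the convergence of arbitrary runs.
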